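\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\herr}{\widehat{\mathrm{err}}}
\newcommand{\gap}{\mathrm{gap}}

\begin{document}

\title{Overfitting with Quantum Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum boosting algorithms, such as that of Izdebski and de Wolf~\cite{IW}, query their sample in superposition, so a single query can touch all $m$ examples. We ask how much an algorithm with this kind of access can overfit. We prove that Hoeffding's inequality survives with a shift of $3q/m$: if a hypothesis is chosen by $q$ quantum queries to an i.i.d.\ sample, then its generalization error exceeds its empirical error by $3q/m+\eta$ with probability at most $e^{-2m\eta^2}$. No assumption on the hypothesis class is needed. For every class of VC-dimension $d$, the largest expected difference between the two errors is $\Theta(\min\{q,\sqrt{dm}\}/m)$, against $\Theta(\min\{q,\sqrt{dq}\}/m)$ for classical queries.

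As an application, feeding a weak learner $W$ quantum examples from the sample takes $\Theta(\sqrt{Wm})$ queries, and so does merely imitating that learner's output in the worst case. This cost was overlooked in earlier work on quantum boosting, and we show how to avoid it.
\end{abstract}

\section{Introduction}

\subsection{Overfitting}

A learner receives a sample $S$ of $m$ labeled examples, drawn i.i.d.\ from a distribution~$\mu$, and returns a hypothesis~$h$. It can observe the empirical error $\herr(h)$ on the sample, but is judged by the generalization error $\err(h)$ under~$\mu$. It \emph{overfits} to the extent that
\[
\gap(h)=\err(h)-\herr(h)
\]
is large. There are two simple reasons why the gap might be small. One is that the learner has few hypotheses to choose from: if they form a class of VC-dimension~$d$, then the expected gap is $O(\sqrt{d/m})$. The other is that the learner has seen little of the sample. If a classical learner reads only $q$ examples, then the remaining $m-q$ act as a test set, and the expected gap is at most $q/m$ however complicated $h$ is.

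\subsection{Quantum access to the sample}

The Quantum SmoothBoost algorithm of Izdebski and de Wolf~\cite{IW} keeps a classical sample in quantum-accessible memory. It reaches small empirical error with a number of queries that is sublinear in~$m$, and then appeals to VC-theory. It is natural to wonder whether the small number of queries would already be enough:
\begin{center}
\emph{How much can an algorithm overfit with $q$ quantum queries to its sample?}
\end{center}

The classical argument is of no use, since after one query in superposition there are no unread examples left. There are in fact two reasons to expect the answer $\sqrt{q/m}$ instead of $q/m$.

First, suppose the $i$th example is $(i,y_i)$, with independent random labels $y_i$. A classical algorithm still has expected gap at most $q/m$. But van Dam's oracle interrogation~\cite{vD} uses $q$ quantum queries to predict a $1/2+\Omega(\sqrt{q/m})$ fraction of the labels. So no argument that applies to all \emph{independent} samples can give a bound below $\sqrt{q/m}$. This includes arguments based only on the degree of the amplitudes, or only on the amount of information extracted.

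Second, a quantum booster feeds its weak learner $W$ copies of the \emph{quantum example}
\begin{equation}\label{eq:example}
\ket{D}=\sum_{i=1}^m\sqrt{D_i}\,\ket{x_i,y_i},
\end{equation}
where $D$ is a distribution on the sample. For uniform $D$, a measurement of these copies can produce $|\gap(h)|$ of order $\sqrt{W/m}$, and in~\cite{IW} each such copy is charged only $O(1)$ queries.

\subsection{Our results}

We show that for i.i.d.\ samples the answer is $q/m$ after all. For every quantum algorithm that makes $q$ queries and outputs a hypothesis $h$, and every $\eta>0$,
\begin{equation}\label{eq:main}
\Pr\left[\gap(h)\geq\frac{3q}{m}+\eta\right]\leq e^{-2m\eta^2}
\end{equation}
(Theorem~\ref{th:hoeffding}). The algorithm may know $\mu$, use unlimited time and memory, and output any function. For $q=0$ this is Hoeffding's inequality, with its optimal exponent. The constant~3 cannot be lowered below~1, even classically.\footnote{Take a huge domain in which every label is $1$, and let $h$ be $1$ only on the $q$ points that were read.} We obtain Eq.~\eqref{eq:main} from a bound on the moment generating function, which also gives a multiplicative version for small errors. In expectation, the bound $O(q/m)$ holds more generally for exchangeable samples and for hypotheses that are quantum states (Theorem~\ref{th:exchangeable}).

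There are three consequences.
\begin{itemize}
\item \textbf{The exact order of overfitting.} For every hypothesis class of VC-dimension $d$ and all $1\leq q\leq m$, the largest expected gap is
\[
\Theta\left(\frac{\min\{q,\sqrt{dm}\}}{m}\right)\text{ with quantum queries,}\qquad
\Theta\left(\frac{\min\{q,\sqrt{dq}\}}{m}\right)\text{ with classical queries}
\]
(Theorem~\ref{th:tight}). So quantum queries do overfit more, but only when the class is \emph{small}. To reach gap $\Omega(q/m)$, a classical algorithm needs $d=\Omega(q)$, while $d\approx q^2/m$ is enough for a quantum one.

\item \textbf{The cost of quantum examples.} Since quantum examples overfit more than queries can, they must be expensive. For uniform $D$, preparing $W\leq m$ copies of $\ket{D}$ takes $\Theta(\sqrt{Wm})$ queries. With a small constant times $\sqrt{Wm}$ queries the fidelity is exponentially small in~$W$, even if garbage may be left behind. The lower bound also holds for algorithms that only try to reproduce the classical outcome of a certain measurement of the copies (Theorems~\ref{th:lower} and~\ref{th:upper}).

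\item \textbf{Boosting.} A booster that makes few queries generalizes whatever the VC-dimension of its weak learner. On the other hand, the preparation of quantum examples in~\cite{IW,ACNW} cannot be done at the stated cost from query access alone. This does not affect classical weak learners. For quantum weak learners and constant error, we recover the stated running times by sorting a suitably small sample (Section~\ref{sec:boosting}).
\end{itemize}

\subsection{Related work}

Quantum boosting began with Arunachalam and Maity~\cite{AM}, and was made faster in~\cite{IW} and by Abbas, Chen, Nguyen and de Wolf~\cite{ACNW}. All three papers obtain generalization from VC-theory.

Classically, limited use of the sample implies generalization through sample compression~\cite{LW}, stability~\cite{BE}, and subsampling~\cite{Bla}. The closest quantum results we know are the bounds of Caro et al.\ in terms of trainable gates~\cite{CHC} and mutual information~\cite{CGR}. These scale as the square root of a complexity measure divided by~$m$. A query can reveal only logarithmically many bits, so the information-theoretic route gives $\tilde{O}(\sqrt{q/m})$ in our setting. Boneh and Zhandry~\cite{BZ} showed that $q$ quantum queries to a random function with large range do not yield $q+1$ input-output pairs. That limits exact memorization, whereas we must also limit a slight correlation with every example. We are not aware of an earlier bound linear in $q/m$.

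Passing from $\sum_i\ket{i}\ket{z_i}$ to $\sum_i\ket{z_i}$ is Shi's \emph{index erasure} problem~\cite{Shi}. For one copy, $\Omega(\sqrt m)$ queries are necessary. This was proved by Ambainis, Magnin, Roetteler and Roland~\cite{AMRR} when no garbage is allowed, and by Lindzey and Rosmanis~\cite{LR} with garbage, for a range of size at least $m^{3\sqrt m}$. The direct product theorem of~\cite{AMRR} concerns independent oracles, while ours concerns many copies from one oracle and extends to classical outputs. Hamoudi~\cite{Ham} found the cost of many copies of $\sum_i\sqrt{D_i}\ket{i}$ given queries to arbitrary weights; that task is free for uniform~$D$. Oliveira~\cite{Oli} showed that $W$ uniform quantum examples give advantage $\Omega(\sqrt{W/N})$ for any function on $N$ known points. Our Claim~\ref{cl:measurement} is a variant of this for unknown points.

Our proofs place the input in a quantum register, as in the adversary method~\cite{HLS,Spa} and Zhandry's recording technique~\cite{Zha}. The algorithm in Section~\ref{sec:tight} adapts ideas from gradient estimation and multivariate mean estimation~\cite{Jor,CHJ}.

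\section{Preliminaries}

\subsection{Samples and errors}

Let $\X$ be a finite set, $\Z=\X\times\{-1,1\}$, and $\mu$ a distribution on $\Z$. This includes the case where labels come from a target function. A sample is $S=(z_1,\ldots,z_m)$ with $z_i=(x_i,y_i)$; unless stated otherwise, $S\sim\mu^m$. For $h:\X\to\{-1,1\}$, let $\ell_h(x,y)$ be 1 if $h(x)\neq y$ and 0 otherwise, and put
\[
\err(h)=\E_\mu[\ell_h],\qquad \herr(h)=\frac1m\sum_{i=1}^m\ell_h(z_i).
\]
Here $\E_\mu$ averages over one fresh example. A plain $\E$ or $\Pr$ is over the sample and the algorithm's measurements. Section~\ref{sec:upper} applies unchanged to arbitrary losses $\ell_h:\Z\to[0,1]$.

We use Hoeffding's lemma, that $\E[e^{\lambda Y}]\leq e^{\lambda\E[Y]+\lambda^2/8}$ for a random variable $Y\in[0,1]$ and real~$\lambda$, and the following form of the VC bound.

\begin{theorem}[{see \cite[Section~8.3]{Ver}}]\label{th:vc}
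If $\mathcal{H}$ has VC-dimension $d\geq1$, then $\E\sup_{h\in\mathcal{H}}|\gap(h)|=O(\sqrt{d/m})$.
\end{theorem}

\subsection{Quantum queries and quantum examples}

By a \emph{query} to $S$ we mean any unitary of the form
\[
\sum_{j=1}^m\ket{j}\bra{j}\otimes V_{j,z_j},
\]
where the unitaries $V_{j,z}$ do not depend on $S$, but may change from one query to the next. The usual query $\ket{j,b}\mapsto\ket{j,b\oplus z_j}$ has this form, as do its inverse and controlled versions. Conversely, two usual queries simulate one of ours. A \emph{$q$-query algorithm} starts in a fixed state, interleaves $q$ queries with unitaries that do not depend on~$S$, and ends in a state $\ket{\psi_S}$. Its output is the outcome of a projective measurement $\{\Pi_a\}$. Randomness and intermediate measurements can be put in this form.

\begin{theorem}[Exact search~\cite{BHMT,GW}]\label{th:search}
Given query access to an $m$-bit string of known Hamming weight $k\geq1$, a quantum algorithm can find all its ones with certainty using $O(\sqrt{km})$ queries.
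\end{theorem}

A distribution $D$ on $[m]$ is \emph{$\kappa$-smooth} if $D_i\leq1/(\kappa m)$ for all $i$. Its quantum example is $\ket{D}=\sum_z(\sum_{i:z_i=z}D_i)^{1/2}\ket{z}$. When the points $x_i$ are distinct, this is Eq.~\eqref{eq:example}.

\section{Few queries imply generalization}\label{sec:upper}

\subsection{The expected gap}

We begin with a short argument that shows why it matters that the examples are interchangeable. Here the hypothesis may be the state $\ket{\psi_S}$ itself. Its loss on an example $z$ is $\bra{\psi_S}E_z\ket{\psi_S}$, for fixed operators $0\preceq E_z\preceq I$.

\begin{theorem}\label{th:exchangeable}
Let the distribution of $(z_0,z_1,\ldots,z_m)$ be invariant under permutations, and run a $q$-query algorithm on $S=(z_1,\ldots,z_m)$. Then
\[
\left|\E\bra{\psi_S}E_{z_0}\ket{\psi_S}-\frac1m\sum_{i=1}^m\E\bra{\psi_S}E_{z_i}\ket{\psi_S}\right|\leq\frac{4q}{m}.
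\]
\end{theorem}

\begin{proof}
View the state as a vector-valued function $\psi$ of $(z_0,\ldots,z_m)$. The inner product of two such functions is their expected pointwise inner product. Let $\tau_i$ swap the arguments $z_0$ and $z_i$. This is a unitary involution. Put $L=\sum_{i=1}^m(I-\tau_i)$.

The operator $L$ annihilates the initial state and commutes with the unitaries between queries. Since $\tau_i$ leaves $z_j$ alone for $i\neq j$, the commutator of $L$ with a query is $-\sum_j\ket{j}\bra{j}\otimes[\tau_j,V_{j,z_j}]$, which has norm at most~2. So the final state satisfies $\|L\psi\|\leq2q$. The vectors $\delta_i=\psi-\tau_i\psi$ therefore satisfy $\sum_i\|\delta_i\|^2=2\langle\psi,L\psi\rangle\leq4q$.

Let $B$ be multiplication by $E_{z_0}-I/2$, so $\|B\|\leq1/2$. Then $m$ times the difference in the theorem is
\[
\sum_i\big(\langle\psi,B\psi\rangle-\langle\tau_i\psi,B\tau_i\psi\rangle\big)
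=2\,\mathrm{Re}\langle L\psi,B\psi\rangle-\sum_i\langle\delta_i,B\delta_i\rangle .
\]
Each of the two terms on the right has absolute value at most $2q$.
\end{proof}

\subsection{The moment generating function}

We now return to i.i.d.\ samples and classical outputs. Discard the elements of $\Z$ that have probability~0, and define
\[
\K=\mathbb{C}^{\Z},\qquad\ket{\mu}=\sum_z\sqrt{\mu(z)}\ket{z},\qquad P=\ket{\mu}\bra{\mu},\qquad Q=I-P.
\]
We keep the sample in $m$ extra registers, initially in the state $\ket{\mu}^{\otimes m}$. A query becomes a unitary $O=\sum_j\ket{j}\bra{j}\otimes O_j$, where $O_j$ acts on the workspace and the $j$th sample register only. The final joint state is
\[
\psi=\sum_S\sqrt{\mu^m(S)}\,\ket{\psi_S}\ket{S}.
\]
Say that a vector has \emph{degree at most $t$} if it is a sum of vectors, each of which has at least $m-t$ sample registers in the state $\ket{\mu}$. A query raises the degree by at most one, so $\psi$ has degree at most~$q$.

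As explained in the introduction, degree alone is not enough. The next claim supplies the missing property. Its proof moves the contents of the disturbed sample registers into one symmetric register, which forgets the positions they came from.

\begin{claim}\label{cl:key}
For each outcome $a$, let $u_a\in\K$ be orthogonal to $\ket{\mu}$ with $\|u_a\|\leq\sigma$, and let $R_a=I+\ket{\mu}\bra{u_a}$. Then
\[
\sum_a\big\|(\Pi_a\otimes R_a^{\otimes m})\psi\big\|^2\leq(1+\sigma)^{4q}.
\]
\end{claim}

\begin{proof}
Add a register $\mathcal{F}=\bigoplus_{k=0}^m\mathrm{Sym}^k(\K)$, where $\mathrm{Sym}^k(\K)$ is the symmetric subspace of $\K^{\otimes k}$ with the inherited norm. We call the $k$th summand \emph{level $k$}; level~0 is spanned by the scalar~1. For $v\in\K$, let $c(v)$ map a vector $\xi$ of level $k<m$ to the orthogonal projection of $v\otimes\xi$ onto $\mathrm{Sym}^{k+1}(\K)$, and let it annihilate level~$m$. The operators $c(v)$ commute with each other. Define
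\[
A_i=\sum_e(\ket{\mu}\bra{e})_i\otimes c(e),
\]
where $e$ runs over an orthonormal basis of the range of $Q$, and the subscript indicates the $i$th sample register. The $A_i$ commute, each raises the level by one, and $A_i^2=0$. Also $\|A_i\|\leq1$, because $A_i$ consists of a projection, an isometry that moves the contents of register $i$ to a new tensor factor, and another projection.

Let $\Gamma=\prod_{i=1}^m(I+A_i)$. Let $\psi^t$ be the joint state after $t$ queries, and let $\phi_k^t$ be the level-$k$ part of $\Gamma(\psi^t\otimes1)$. We show by induction on $t$ that
\begin{equation}\label{eq:binomial}
\|\phi_k^t\|\leq\binom{2t}{k}.
\end{equation}
This holds for $t=0$ because every $A_i$ annihilates the initial state. The unitaries between queries commute with $\Gamma$ and preserve levels, so they do not change these norms. Now consider a query. The operator $O_j$ commutes with $A_i$ for $i\neq j$, and $(I-A_j)(I+A_j)=I$. Hence $\Gamma O_j=(I+A_j)O_j(I-A_j)\Gamma$. With $A=\sum_j\ket{j}\bra{j}\otimes A_j$, this gives
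\[
\Gamma O=\big(O+(AO-OA)-AOA\big)\Gamma .
\]
The three terms raise the level by 0, 1 and 2. Since $\|A\|\leq1$, their norms are at most 1, 2 and~1. So
\[
\|\phi_k^{t+1}\|\leq\|\phi_k^t\|+2\|\phi_{k-1}^t\|+\|\phi_{k-2}^t\|,
\]
where negative levels are zero. Applying Pascal's rule twice proves Eq.~\eqref{eq:binomial}.

Write $\phi_k$ for the level-$k$ part of $\Gamma(\psi\otimes1)$. For $u$ orthogonal to $\ket{\mu}$, let $\Lambda_u$ be the linear functional on $\mathcal{F}$ that equals $\bra{u}^{\otimes k}$ on level~$k$. On levels below $m$ we have $\Lambda_uc(e)=\langle u|e\rangle\Lambda_u$, and hence $\Lambda_uA_i=(\ket{\mu}\bra{u})_i\Lambda_u$. In computing $\Gamma(\psi\otimes1)$, each of the $m$ factors is applied to a vector supported on levels below~$m$. Therefore
\[
R_a^{\otimes m}\psi=\Lambda_{u_a}\Gamma(\psi\otimes1)=\sum_k\bra{u_a}^{\otimes k}\phi_k .
\]
The $\Pi_a$ have orthogonal ranges, so $\|\sum_a\bra{u_a}^{\otimes k}\Pi_a\phi_k\|^2\leq\sigma^{2k}\sum_a\|\Pi_a\phi_k\|^2=\sigma^{2k}\|\phi_k\|^2$. By the triangle inequality,
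\[
\Big\|\sum_a(\Pi_a\otimes R_a^{\otimes m})\psi\Big\|\leq\sum_k\sigma^k\binom{2q}{k}\leq(1+\sigma)^{2q}.
\]
Squaring, and using orthogonality once more, gives the claim.
\end{proof}

For a fixed function $w$ of mean 1, independence gives $\E\prod_iw(z_i)=1$. This identity underlies the Chernoff method. Here is what remains of it when the algorithm chooses~$w$.

\begin{theorem}\label{th:product}
Suppose each outcome $a$ of a $q$-query algorithm determines a function $w_a:\Z\to[0,\beta]$ with mean $1$ and variance at most $\sigma^2$ under $\mu$. Then
\[
\E\prod_{i=1}^mw_a(z_i)\leq\beta^q(1+\sigma)^{4q}.
\]
\end{theorem}

\begin{proof}
Let $u_a=\sum_z(w_a(z)-1)\sqrt{\mu(z)}\ket{z}$. This vector is orthogonal to $\ket{\mu}$ and has norm at most~$\sigma$. With $R_a$ as in Claim~\ref{cl:key}, we first show
\begin{equation}\label{eq:onesite}
\mathrm{diag}(w_a)\preceq R_a^\dagger(P+\beta Q)R_a .
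\end{equation}
Write an arbitrary vector of $\K$ as $v=\sum_zg(z)\sqrt{\mu(z)}\ket{z}$. Then $PR_av=\E_\mu[w_ag]\ket{\mu}$ and $QR_av=Qv$. Because $w_a\mu$ is a probability distribution,
\[
\E_\mu[w_a|g|^2]-|\E_\mu[w_ag]|^2=\min_{b\in\mathbb{C}}\E_\mu[w_a|g-b|^2]\leq\beta\,\E_\mu\big[|g-\E_\mu g|^2\big]=\beta\|Qv\|^2 ,
\]
which is Eq.~\eqref{eq:onesite}.

Tensor powers preserve the order of positive semidefinite operators. So with $\chi_a=(\Pi_a\otimes R_a^{\otimes m})\psi$,
\[
\E\prod_iw_a(z_i)=\sum_a\big\langle\psi,(\Pi_a\otimes\mathrm{diag}(w_a)^{\otimes m})\psi\big\rangle\leq\sum_a\big\langle\chi_a,(P+\beta Q)^{\otimes m}\chi_a\big\rangle .
\]
Since $R_a\ket{\mu}=\ket{\mu}$, the vector $\chi_a$ has degree at most $q$. As $\beta\geq1$, the $a$th term on the right is at most $\beta^q\|\chi_a\|^2$. Now apply Claim~\ref{cl:key}.
\end{proof}

\subsection{Tail bounds}

Choosing $w$ to be an exponential of the loss gives our main result.

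\begin{theorem}\label{th:hoeffding}
Let $h$ be the output of a quantum algorithm that makes $q$ queries to $S\sim\mu^m$. For every real $\lambda$,
\begin{equation}\label{eq:mgf}
\E\left[\frac{e^{\lambda m\,\herr(h)}}{(\E_\mu[e^{\lambda\ell_h}])^m}\right]\leq e^{3|\lambda|q}.
\end{equation}
Consequently:
\begin{enumerate}
\item[(a)] For every $\eta>0$, each of the events $\gap(h)\geq3q/m+\eta$ and $\gap(h)\leq-3q/m-\eta$ has probability at most $e^{-2m\eta^2}$. Moreover, $|\E[\gap(h)]|\leq3q/m$.
\item[(b)] For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\err(h)\leq1.6\left(\herr(h)+\frac{3q+\ln(1/\delta)}{m}\right).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $w_h=e^{\lambda\ell_h}/\E_\mu[e^{\lambda\ell_h}]$ and $\beta=e^{|\lambda|}$. The function $w_h$ has mean 1 and takes values in $[b,b\beta]$ for some $b\leq1$. Expanding $\E_\mu[(b\beta-w_h)(w_h-b)]\geq0$ shows that its variance is at most
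\[
(b\beta-1)(1-b)\leq\frac{(\beta-1)^2}{4\beta}=\sinh^2(\lambda/2).
\]
Since $1+\sinh s\leq e^s$, Theorem~\ref{th:product} gives the bound $e^{|\lambda|q}e^{2|\lambda|q}$. This is Eq.~\eqref{eq:mgf}.

Applying Hoeffding's lemma to the denominator yields $\E[e^{-\lambda m\,\gap(h)}]\leq e^{3|\lambda|q+m\lambda^2/8}$. Markov's inequality with $\lambda=\mp4\eta$ gives the two tail bounds in~(a). Jensen's inequality and $\lambda\to0$ give the bound on the expectation.

For (b), take $\lambda=-1$ and let $c=1-1/e$. By convexity, $\E_\mu[e^{-\ell_h}]\leq1-c\,\err(h)\leq e^{-c\,\err(h)}$. So $\E[e^{m(c\,\err(h)-\herr(h))}]\leq e^{3q}$. Now use Markov's inequality and $1/c<1.6$.
\end{proof}

For instance, if the labels are uniformly random, then an algorithm with at most $\gamma m/6$ queries reaches empirical error $1/2-\gamma$ with probability at most $e^{-\gamma^2m/2}$. Fitting noise thus takes $\Omega(\gamma m)$ queries, where oracle interrogation would suggest $\gamma^2m$.

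\section{How much overfitting is possible?}\label{sec:tight}

Theorems~\ref{th:vc} and~\ref{th:hoeffding} give two unrelated limits on the gap. We show that the smaller one is always attained.

\begin{theorem}\label{th:tight}
Let $\mathcal{H}$ have VC-dimension $d\geq1$, and let $1\leq q\leq m$. The supremum of $\E[\gap(h)]$, over all $\mu$ and all $q$-query quantum algorithms with output in $\mathcal{H}$, is $\Theta(\min\{q,\sqrt{dm}\}/m)$. For classical algorithms it is $\Theta(\min\{q,\sqrt{dq}\}/m)$. The implied constants are absolute.
\end{theorem}

\begin{proof}
The quantum upper bound follows from the two theorems just mentioned. A classical algorithm may be assumed to read exactly $q$ distinct positions. The examples it reads are i.i.d., and given these, so are the others. The unread examples contribute nothing to the expected gap, which is therefore at most $(q/m)\min\{1,O(\sqrt{d/q})\}$.

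For the lower bounds, take $k\leq d$ points shattered by $\mathcal{H}$ and call them $1,\ldots,k$. Let $\mu$ be uniform on $[k]\times\{-1,1\}$. Every hypothesis has error $1/2$, so
\[
\gap(h)=\frac12\sum_{x=1}^kh(x)\Delta_x,\qquad\text{where }\Delta_x=\frac1m\sum_{j:x_j=x}y_j .
\]
If $Y$ is the sum of the labels that a given point receives among $n\geq k$ examples, then
\begin{equation}\label{eq:moments}
\E[Y^2]=n/k,\qquad\E[Y^4]\leq n/k+3(n/k)^2\leq4(n/k)^2.
\end{equation}
By H\"older's inequality, $\E|Y|\geq\frac12\sqrt{n/k}$. A classical algorithm can take $k=\min\{d,q\}$, read $q$ examples, and output the majority label at each point. Its expected gap is at least $\sqrt{kq}/(4m)$, as required.

For the quantum lower bound, let $r=\min\{q,\sqrt{dm}\}\leq m$. If $r\leq10^4$, then one classical query gives expected gap at least $1/(4m)=\Omega(r/m)$. Otherwise let $t=\lfloor r/2\rfloor$ and $k=\lceil4t^2/m\rceil$. These satisfy
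\[
t+2\leq q,\qquad k\leq\min\{d,m\},\qquad t^2\leq km/4,\qquad\sqrt k\leq1+2t/\sqrt m\leq t/24 .
\]
For $s\in\{-1,1\}^k$, let $Z_s$ be the diagonal $m\times m$ matrix with entries $s_{x_j}y_j$. Let $J_s$ be obtained from $Z_s$ by replacing each $-1$ by $\ii=\sqrt{-1}$. Each of $Z_s$, $J_s$ and $J_s^{-1}$, controlled on $s$, is one query. We run Algorithm~\ref{alg:overfit}.

\begin{algorithm}[ht]
\caption{Overfitting on $k$ points with $t+2$ queries}\label{alg:overfit}
\begin{algorithmic}[1]
\State Prepare $2^{-k/2}\sum_s\ket{s}\ket{u}$, where $\ket{u}=m^{-1/2}\sum_j\ket{j}$.
\State Controlled on $s$, apply $J_s^{-1}G_s^tJ_s$ to the second register, where $G_s=(2\ket{u}\bra{u}-I)Z_s$.
\State Measure each qubit $s_x$ in the basis $(e^{\ii b\pi/4}\ket{1}+e^{-\ii b\pi/4}\ket{{-1}})/\sqrt2$, $b=\pm1$, with outcome $b_x$.
\State \textbf{return} an $h\in\mathcal{H}$ with $h(x)=b_x$ for all $x\in[k]$.
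\end{algorithmic}
\end{algorithm}

Let $a_s=\bra{u}Z_s\ket{u}=\sum_xs_x\Delta_x$. We claim that
\begin{equation}\label{eq:phase}
\big\|J_s^{-1}G_s^tJ_s\ket{u}-(-\ii)^te^{\ii ta_s}\ket{u}\big\|\leq2|a_s|+t|a_s|^3.
\end{equation}
This is trivial if $|a_s|=1$. Otherwise write $\ket{u}=\cos\theta\ket{+}+\sin\theta\ket{-}$, where $\ket{\pm}$ are unit eigenvectors of $Z_s$ with eigenvalues $\pm1$, and $2\theta=\pi/2-\arcsin a_s$. On their span $G_s$ is a rotation by $2\theta$, so $(\ket{+}+\ii\ket{-})/\sqrt2$ is an eigenvector with eigenvalue $e^{-2\ii\theta}=-\ii e^{\ii\arcsin a_s}$. The vector $J_s\ket{u}$ is within distance $|\theta-\pi/4|\leq|a_s|$ of this eigenvector. Together with $|\arcsin a-a|\leq|a|^3$, this proves Eq.~\eqref{eq:phase}.

Up to the phase $(-\ii)^t$, the state after Step~2 is thus at some small distance $\eps_S$ from the ideal state
\[
\bigotimes_{x=1}^k\frac{e^{\ii t\Delta_x}\ket{1}+e^{-\ii t\Delta_x}\ket{{-1}}}{\sqrt2}\otimes\ket{u}.
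\]
Indeed, for fixed $s$, the number $a_s$ is an average of $m$ independent uniform signs. So $\E[a_s^2]=1/m$ and $\E[a_s^6]\leq15/m^3$. As $t\leq m/2$, Eq.~\eqref{eq:phase} gives $\E[\eps_S^2]^{1/2}\leq4/\sqrt m$.

On the ideal state, $b_x$ has mean $\sin(2t\Delta_x)$. Using $v\sin v\geq v^2-v^4/6$ and Eq.~\eqref{eq:moments} with $n=m$, the expected gap would be
\[
\frac12\sum_x\E[\Delta_x\sin(2t\Delta_x)]\geq\frac k2\left(\frac{2t}{km}-\frac{4t^3}{3}\cdot\frac{4}{k^2m^2}\right)\geq\frac{t}{3m}.
\]
For a given $S$, the actual and ideal outcomes have total variation distance at most $\eps_S$, and the gap lies in an interval of length $\sum_x|\Delta_x|$. This length has second moment at most $k/m$. By Cauchy--Schwarz, the actual expected gap is at least $t/(3m)-4\sqrt k/m\geq t/(6m)=\Omega(r/m)$.
\end{proof}

\section{The cost of quantum examples}\label{sec:examples}

\subsection{Quantum examples overfit}

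The next claim applies the covariant measurement used in pure-state estimation~\cite{Hay}, and rounds its outcome to a hypothesis. The outcome has a random global phase, so we round both its real and its imaginary part.

\begin{claim}\label{cl:measurement}
For every $\X$ and $W\geq1$ there is a measurement $\mathcal{M}$, whose outcome is a pair of hypotheses $(h_1,h_2)$, with the following property. Let $S$ have distinct points, let $D$ be $\kappa$-smooth with $W\leq\kappa m$, and put $\alpha=\sqrt{\kappa W/m}$. If $\mathcal{M}$ is applied to $\ket{D}^{\otimes W}$, then with probability at least $1-6e^{-\kappa W/200}$,
\begin{equation}\label{eq:event}
\max_{j=1,2}\,|\herr(h_j)-1/2|\geq\alpha/15 .
\end{equation}
\end{claim}

\begin{proof}
Let $\nu$ be the standard complex Gaussian measure on $\mathbb{C}^{\Z}$, with $\E|v_z|^2=1$. The operator $\int(\ket{v}\bra{v})^{\otimes W}d\nu(v)/W!$ is the projector onto the symmetric subspace. So the integrand defines a measurement with outcome $v$, which we complete arbitrarily outside that subspace. Let $h_1(x)$ and $h_2(x)$ be the signs of the real and imaginary parts of $v_{x,1}-v_{x,-1}$.

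On $\ket{D}^{\otimes W}$, the outcome has density $|\langle D|v\rangle|^{2W}/W!$ with respect to~$\nu$. Its component orthogonal to $\ket{D}$ is still Gaussian and is independent of $\xi=\langle D|v\rangle$, while $|\xi|^2$ has the Gamma distribution with shape $W+1$. So we may write $v=g+\zeta\ket{D}$ with $g\sim\nu$ and $\zeta=\xi-\langle D|g\rangle$. We have
\[
\Pr[|\xi|^2\leq W/2]\leq e^{W/2}\,\E[e^{-|\xi|^2}]=e^{W/2}2^{-W-1}\leq e^{-W/6},\qquad
\Pr[|\langle D|g\rangle|\geq\sqrt W/5]=e^{-W/25}.
\]
Outside these two events $|\zeta|\geq\sqrt W/2$. Then the real or the imaginary part of $\zeta$ has absolute value at least $\sqrt{W/8}$.

The numbers $G_i=\mathrm{Re}(g_{x_i,y_i}-g_{x_i,-y_i})$ are independent standard normals. Almost surely, $h_1$ is correct on $x_i$ iff $G_i+\sqrt{D_i}\,\mathrm{Re}\,\zeta>0$. Let $b_i=\sqrt{WD_i/8}\leq1$. Then $\Pr[G_i>-b_i]\geq1/2+b_i/3$. Smoothness gives $\sum_i\sqrt{D_i}\geq\sqrt{\kappa m}$, so the average of $b_i/3$ is at least $\alpha/\sqrt{72}\geq\alpha/15+\alpha/20$. By Hoeffding's inequality, except with probability $e^{-\kappa W/200}$, at least a $1/2+\alpha/15$ fraction of the indices satisfy $G_i>-b_i$. The same holds for the condition $G_i<b_i$, and for the two corresponding conditions on imaginary parts.

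Suppose none of these six exceptional events occurs. If $\mathrm{Re}\,\zeta\geq\sqrt{W/8}$, then $h_1$ is right whenever $G_i>-b_i$. If $\mathrm{Re}\,\zeta\leq-\sqrt{W/8}$, then $h_1$ is wrong whenever $G_i<b_i$. Otherwise the same reasoning applies to $h_2$. In each case Eq.~\eqref{eq:event} holds.
\end{proof}

\subsection{Preparing and imitating quantum examples}

\begin{theorem}\label{th:lower}
Let $|\X|\geq m^2$ and $1\leq W\leq\kappa m$. Let $S$ be uniform among the labeled samples with distinct points, and let $D$ be any $\kappa$-smooth distribution, possibly depending on $S$. Consider an algorithm that makes $q\leq\sqrt{\kappa Wm}/180$ queries.
\begin{enumerate}
\item[(a)] If it outputs a pair of hypotheses, then the total variation distance between its output and the outcome of $\mathcal{M}$ on $\ket{D}^{\otimes W}$ is at least $1-14e^{-\kappa W/200}$ on average over $S$.
\item[(b)] If it outputs a possibly mixed state $\rho_S$, then $\E\big[\bra{D}^{\otimes W}\rho_S\ket{D}^{\otimes W}\big]\leq28e^{-\kappa W/200}$.
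\end{enumerate}
\end{theorem}

\begin{proof}
Write $\delta=e^{-\kappa W/200}$. Let $p_S$ be the probability of Eq.~\eqref{eq:event} for the algorithm's output, and $p'_S$ its probability for the outcome of $\mathcal{M}$ on $\ket{D}^{\otimes W}$. By Claim~\ref{cl:measurement}, $p'_S\geq1-6\delta$.

First run the algorithm on an i.i.d.\ sample from the uniform distribution on $\Z$. Every hypothesis has error $1/2$, and $3q/m\leq\alpha/60$. By Theorem~\ref{th:hoeffding}(a) with $\eta=\alpha/20$, applied to $h_1$ and to $h_2$, Eq.~\eqref{eq:event} holds with probability at most $4\delta$. The points are distinct with probability at least $1/2$. Conditioning on this gives $\E[p_S]\leq8\delta$, which proves~(a).

For (b), let the algorithm apply $\mathcal{M}$ to $\rho_S$, which takes no queries, and define $p_S$ from the result. Measuring does not decrease fidelity, so
\[
\bra{D}^{\otimes W}\rho_S\ket{D}^{\otimes W}\leq\Big(\sqrt{p_Sp'_S}+\sqrt{(1-p_S)(1-p'_S)}\Big)^2\leq2p_S+2(1-p'_S).
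\]
The expectation of the right-hand side is at most $28\delta$.
\end{proof}

For the upper bound we erase all $W$ indices in one search.

\begin{theorem}\label{th:upper}
Let $S$ have distinct points and let $W\leq m$. Then $W$ copies of $\sum_i\sqrt{D_i}\ket{i}$ can be converted exactly into $\ket{D}^{\otimes W}$, without garbage, using $O(\sqrt{Wm})$ queries.
\end{theorem}

\begin{proof}
With $W$ queries, map each $\ket{i_1,\ldots,i_W}$ to $\ket{i_1,\ldots,i_W}\ket{z_{i_1},\ldots,z_{i_W}}$. The second register determines the number $k\leq W$ of different examples in it, and exactly $k$ positions of $S$ hold one of these. Theorem~\ref{th:search} finds those positions, and $k$ more queries match them to the examples. This computes $i_1,\ldots,i_W$ from the second register with certainty. Run this computation coherently, subtract its result from the first register, and run it backwards.
\end{proof}

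For uniform $D$ we have $\kappa=1$, and the states $\sum_i\sqrt{D_i}\ket{i}$ are free. So for $|\X|\geq m^2$ and $1000\leq W\leq m$, preparing $\ket{D}^{\otimes W}$ with fidelity $1/2$ takes $\Theta(\sqrt{Wm})$ queries, and so does sampling the outcome of $\mathcal{M}$ to within distance $1/2$. For exact preparation the bound extends to $W<1000$, by repeating the algorithm 1000 times.

\section{Consequences for quantum boosting}\label{sec:boosting}

\subsection{Generalization without VC-dimension}

Suppose a booster makes $q$ queries in total, including those made for its weak learner. By Theorem~\ref{th:hoeffding}(b), if
\[
m\geq\frac{8(3q+\ln(1/\delta))}{\eps},
\]
then the probability that its output has empirical error at most $\eps/2$ but generalization error above $\eps$ is at most~$\delta$. This holds for every hypothesis class, and even if the weak learner is given the circuit that prepares its examples, together with the inverse of that circuit.

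\subsection{Feeding a quantum weak learner}

Section~4.1 of~\cite{IW} prepares $\sum_i\sqrt{D_i}\ket{i}$ and then converts it into $\ket{D}$ by querying the sample. The same step is used after Theorem~15 of~\cite{ACNW}. A query, however, produces $\sum_i\sqrt{D_i}\ket{i}\ket{x_i,y_i}$. This is good enough if the weak learner is classical, if it accepts examples with the index attached, or if the index can be computed from the example. In general it is not. The first distribution in boosting is uniform, so by Theorem~\ref{th:lower} the first iteration alone needs $\Omega(\sqrt{Wm})$ queries. Part~(a) shows that one cannot save queries by simulating an arbitrary learner without building its input.

The running times can nevertheless be recovered if the booster may write classical data into its quantum-accessible memory. We show this for constant error. The resulting bound is the one stated in~\cite{ACNW}, and we claim no improvement on it. As in those papers, evaluating a base classifier has unit cost, the weak learner always has error at most $1/2-\gamma$, and $\tilde{O}$ hides polylogarithmic factors, here including those in $|\X|$.

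We need the following facts about SmoothBoost~\cite{Ser} (see~\cite[Section~3]{IW}). Iteration $t$ uses $D_i^t\propto M^t(z_i)$, where $M^1=1$ and $M^t(z)\in[0,1]$ is computed from $z$ and $h_1,\ldots,h_{t-1}$ in time $\tilde{O}(t)$. Let $p_t=\frac1m\sum_iM^t(z_i)$. After any number $t$ of iterations we have $p_1+\cdots+p_t<3/\gamma^2$, and the majority vote of $h_1,\ldots,h_t$ has empirical error at most $p_{t+1}$.

\begin{theorem}
Given a $\gamma$-weak quantum learner of complexity $W$, one can find, with probability at least $2/3$, a hypothesis of generalization error at most $1/3$, using $m=\tilde{O}(W/\gamma^2)$ classical examples and $\tilde{O}(W/\gamma^4)$ operations.
\end{theorem}

\begin{proof}
Let $\ket{S}$ be the quantum example for the uniform distribution on $[m]$. Sort the sample, and store in a binary tree how many examples begin with each prefix that occurs. This takes $\tilde{O}(m)$ operations, after which a copy of $\ket{S}$ costs $\tilde{O}(1)$~\cite{GR}. A \emph{trial} in iteration $t$ takes such a copy, rotates a fresh qubit so that its amplitude on ``success'' is $\sqrt{M^t(z)}$, and measures that qubit. It succeeds with probability $p_t$, and then leaves $\ket{D^t}$.

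Run at most $T=\lceil300/\gamma^2\rceil$ iterations, each with $n=\lceil C(W+\log T)\rceil$ trials for a large constant~$C$. If fewer than $0.02n$ trials succeed, stop. Otherwise give $W$ of the resulting states to the weak learner. At the end, output the majority vote. With probability at least $0.99$, every observed success rate is within $0.01$ of $p_t$. Then every completed iteration has $p_t\geq0.01$, so the stopping rule is triggered within $T$ iterations, and at that point $p_t<0.03$. Hence $\E[\herr(h)]\leq0.04$.

The output depends on the sample only through $N=nT$ copies of $\ket{S}$. If $S'$ differs from $S$ in one example, then $\langle S|S'\rangle\geq1-1/m$, so the two output distributions have total variation distance at most $\sqrt{2N/m}$. Replacing $z_i$ by a fresh example makes $h$ independent of $z_i$. It follows that $\E[\gap(h)]\leq\sqrt{2N/m}$, which is $0.05$ for $m=800N$. So $\E[\err(h)]<1/9$, and Markov's inequality gives the error guarantee. The total cost is $\tilde{O}(m+NT)=\tilde{O}(W/\gamma^4)$.
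\end{proof}

\section{Future work}

\begin{itemize}
\item The best constant in front of $q/m$ in Eq.~\eqref{eq:main} lies between 1 and 3. What is it?
\item For exchangeable samples we bounded only the expected gap. Is there an exponential tail bound for sampling without replacement?
\item Theorem~\ref{th:exchangeable} allows quantum states as hypotheses, but Theorem~\ref{th:hoeffding} does not. What is the right high-probability statement for them?
\item The measurement in Theorem~\ref{th:lower}(a) outputs arbitrary functions. How many queries does it take to imitate a learner that uses $W$ quantum examples and whose hypothesis class has VC-dimension~$d$?
\end{itemize}

\end{document}
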